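\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{The minimax cost of tuning unbiased multilevel estimators with independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

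\begin{abstract}
The optimal design of an unbiased multilevel estimator depends on the variances of infinitely many levels. We determine how much efficiency must be lost when these have to be learned and every sample, pilot samples included, is charged to one expected budget $B$. The competitors are all exactly unbiased algorithms that adaptively draw independent samples of the level increments. Suppose that the means and standard deviations lie within given tolerances of reference values, that the fourth moments obey given bounds, and that no level carries more than half of the reference work. Then the minimax loss equals an explicit sum over the levels, up to absolute constants and for every $B$. For costs $2^n$, bounded kurtosis, standard deviations of exact order $2^{-pn}$ with $p>1/2$, and rescaled means and standard deviations converging at rate $2^{-\rho n}$, the minimax loss has order $B^{-\kappa/(\kappa+1)}$, where $\kappa=p-1/2+2\rho$. An algorithm that knows the constant defining this class, but neither $p$ nor $\rho>0$, attains $(\log B/B)^{\kappa/(\kappa+1)}$, and the logarithm is unavoidable when $\rho$ is unknown.
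\end{abstract}

\textbf{Keywords:} randomized unbiased estimators, multilevel Monte Carlo, adaptive sample allocation, minimax lower bounds, cross-fitting

\textbf{AMS subject classifications:} 65C05, 65C30, 62C20, 62L12

\section{Introduction}

An expectation involving a stochastic differential equation (SDE) is usually computed from a sequence of discretizations of increasing accuracy and cost. The multilevel Monte Carlo method of \citet{giles2008} estimates the differences between consecutive levels separately and spends most of its samples on the cheap ones. \citet{mcleish2011} and \citet{rhee2015} showed that the discretization bias disappears if the level is randomized. When the strong order exceeds $1/2$, the resulting estimators can have finite variance and finite expected cost, and the product of the two measures their efficiency.

This product is sensitive to the frequency with which each level is sampled. For known level moments, optimal randomizations were found by \citet{rhee2015}, and algorithms for them were developed by \citet{cui2021} and \citet{zheng2023}. \citet{vihola2018} proved that stratifying the level gives, in the limit, the variance of multilevel Monte Carlo with the same allocation. In applications the moments come from a pilot run. \citet{he2026} analysed the resulting loss for the single term estimator. Modelling the pilot estimates by truncated normal variables, they bounded the expected loss by $C_1N^{-1}+C_22^{-m(p-1/2+2\min(\rho,1))}$. Here $N$ pilot samples are taken at each level up to $m$, $p$ is the strong order, and $\rho$ is the order of the remainder in the expansion of the second moments. They left open how the two errors should be balanced, how the pilot budget should be spread over the levels, and how non-uniform allocations with dependent estimates should be treated.

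Behind these problems lies a question that does not refer to a particular estimator or tuning rule. If the work spent on tuning is counted, how close can an exactly unbiased algorithm come to the best work-variance product? We answer it for algorithms that draw independent samples of the increments. This class contains the single term and independent sum estimators, their stratified versions, and any pilot-based or sequential way of tuning them from such samples.

Let $\sigma_n$ and $t_n$ be the standard deviation and the cost of the $n$th increment. The benchmark is $S^2$, where $S=\sum_n\sigma_n\sqrt{t_n}$. It is never larger than the optimal product of the single term estimator. Suppose that the mean and standard deviation at level $n$ are known up to $\delta_n\le1/2$ times a reference scale, that the normalized fourth moment is at most $k_n\ge4$, and that $w_n\le 1/2$ is the reference share of the work at that level. Theorem \ref{thm:law} shows that, for every expected budget $B$ and with absolute constants,
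\begin{equation}\label{eq:intro}
\inf_{Z\text{ unbiased}}\ \sup\ \frac{B\Var(Z)-S^2}{S^2}\ \asymp\ \sum_n\min\Big\{w_n\delta_n^2,\ \frac{k_nt_n}{B}\Big\}.
\end{equation}
At each level one pays either for a wrong allocation or for about $k_n$ samples, whichever is cheaper.

We draw attention to three further results. First, pilot samples can be used again in the final estimate without creating bias and with a controlled effect on the variance (Theorem \ref{thm:recycle}). The pilot may then take a fixed fraction of the budget. Second, for geometric hierarchies of the type studied by \citet{he2026}, with an expansion assumed for the means as well, the minimax loss has order $B^{-\kappa/(\kappa+1)}$, where $\kappa=p-1/2+2\rho$ (Theorem \ref{thm:geo}, which also allows growing kurtosis). For $p=\rho=1$ this is $B^{-5/7}$. Optimizing their bound after charging for the pilot gives $B^{-5/12}$, against a weaker benchmark. Third, with bounded kurtosis and a known class constant, neither $p$ nor $\rho>0$ has to be known. The price is that $B$ is replaced by $B/\log B$, and it cannot be avoided (Theorems \ref{thm:adapt} and \ref{thm:log}).

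Related questions have been studied for finitely many populations. A regret worth a bounded number of observations is a classical feature of sequential estimation of one normal mean; see \citet{woodroofe1985}. Adaptive stratified sampling was analysed by \citet{etore2010}, \citet{carpentier2015} and \citet{yu2019}. For two treatment arms, \citet{li2024} proved that the Neyman variance bounds all unbiased adaptive designs from below, and they studied the speed at which it can be approached. \citet{hu2026} preserve unbiasedness by fixing the weight of each sample before it is drawn. To our knowledge, these works do not give matching second-order bounds on an infinite hierarchy, where all but finitely many levels are typically not sampled at all.

Several of our tools are borrowed. The estimator combines the general unbiased scheme of \citet{vihola2018} with cross-fitting \citep{schick1986,chernozhukov2018}. The lower bound starts from the remainder in the sequential Cram\'er--Rao inequality of \citet{wolfowitz1947} and estimates it by an integration by parts of van Trees type \citep{gill1995}. The sum in \eqref{eq:intro} resembles the minimax risk over a hyperrectangle \citep{donoho1990}. The adaptive results use the method of \citet{lepskii1991} and the constrained risk idea of \citet{brown1996}.

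Section \ref{sec:setup} describes the model. Section \ref{sec:upper} constructs and analyses the estimator, and Section \ref{sec:lower} proves the lower bound and formula \eqref{eq:intro}. Section \ref{sec:geo} treats geometric hierarchies, Section \ref{sec:adapt} treats unknown orders, and Section \ref{sec:end} discusses the scope of the results.

\section{Problem Formulation}\label{sec:setup}

Let $Y_0,Y_1,\dots$ be successive approximations of a random quantity, let $Y_{-1}=0$, and put $\Delta_n=Y_n-Y_{n-1}$. We write $P_n$, $\mu_n$ and $\sigma_n>0$ for the law, mean and standard deviation of $\Delta_n$. One sample from $P_n$ has a known cost $t_n\ge1$. We call $P=(P_n)_{n\ge0}$ a \emph{hierarchy} if the series
\[
\alpha=\sum_n\mu_n,\qquad S=\sum_n\sigma_n\sqrt{t_n}
\]
converge absolutely. The quantity to be estimated is $\alpha$.

Let $X_{n,i}\sim P_n$, $n\ge0$, $i\ge1$, be independent, and let $U$ be an independent random seed. At each step, an \emph{algorithm} uses $U$ and its past observations, in a measurable way, either to choose a level $n$ and observe the next unused $X_{n,i}$, or to stop and return a number $Z$. The seed and the observations form its \emph{transcript}, and $N_n$ is the number of samples taken at level $n$. Given a budget $B>0$ and a class $\cP$ of hierarchies, the algorithm is \emph{admissible} if its variance is bounded on $\cP$ and
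\[
E_P(Z)=\alpha(P),\qquad \sum_nt_nE_P(N_n)\le B\qquad\text{for all }P\in\cP .
\]
In particular, it stops almost surely. Only sampling is charged.

Subject to $\sum_nt_n\nu_n=B$, the sum $\sum_n\sigma_n^2/\nu_n$ has minimum $S^2/B$. The minimizing sample sizes and work shares are
\begin{equation}\label{eq:oracle}
\nu_n=\frac{B\sigma_n}{S\sqrt{t_n}},\qquad q_n=\frac{\sigma_n\sqrt{t_n}}{S},\qquad\text{so that}\qquad \frac{\sigma_n^2}{\nu_n}=\frac{q_nS^2}{B}.
\end{equation}
We define the efficiency loss and the minimax loss by
\[
\ell(Z,P)=B\Var_P(Z)-S(P)^2,\qquad \cR(B,\cP)=\inf_{Z\text{ admissible}}\ \sup_{P\in\cP}\ell(Z,P).
\]
Lemma \ref{lem:identity} will show that the loss is nonnegative in the interior of $\cP$. For comparison, the single term estimator with level probabilities $\pi_n$ has work-variance product
\[
g(\pi)=\Big(\sum_n\frac{\sigma_n^2+\mu_n^2}{\pi_n}-\alpha^2\Big)\sum_nt_n\pi_n\ \ge\ S^2,
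\]
by two applications of the Cauchy--Schwarz inequality.

Prior knowledge is described by \emph{reference scales} $v_n>0$ with $V=\sum_nv_n\sqrt{t_n}<\infty$. We put
\[
w_n=\frac{v_n\sqrt{t_n}}{V},\qquad \bar\nu_n=\frac{Bw_n}{t_n},\qquad \theta_n=\frac{(\mu_n,\sigma_n)}{v_n},\qquad \Theta_K=[-K,K]\times[1/K,K],
\]
and note that $v_n^2/\bar\nu_n=V^2w_n/B$. The Euclidean norm is denoted by $|\cdot|$. We use two kinds of classes.

\begin{assumption}[The class $\cP(v,\delta,k)$]\label{ass:box}
For given numbers $0<\delta_n\le1/2$ and $k_n\ge4$, and for all $n$,
\[
|\theta_n-(0,1)|\le\delta_n,\qquad E(\Delta_n-\mu_n)^4\le k_nv_n^4 .
\]
\end{assumption}

Known reference means can be subtracted from the increments, so nothing is lost by taking them to be zero.

\begin{assumption}[The class $\cG(p,\rho,\lambda,K)$]\label{ass:geo}
Let $t_n=2^n$, $p>1/2$, $\rho\ge0$, $\lambda\ge0$ and $K\ge4$. There is a point $\theta_\infty\in\mathbb R^2$, not known to the algorithm, such that for all $n$,
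\[
2^{pn}(\mu_n,\sigma_n)\in\Theta_K,\quad |2^{pn}(\mu_n,\sigma_n)-\theta_\infty|\le K2^{-\rho n},\quad E(\Delta_n-\mu_n)^4\le K2^{(\lambda-4p)n}.
\]
\end{assumption}

\begin{remark}
\citet{he2026} assume that $E(\Delta_n^2)=C_\beta2^{-2pn}(1+O(2^{-\rho n}))$ and that $E(\Delta_n^4)/(E\Delta_n^2)^2$ is bounded. These conditions imply Assumption \ref{ass:geo}, with $\lambda=0$ and some $K$, if in addition $\mu_n=2^{-pn}(C_\mu+O(2^{-\rho n}))$ with $C_\mu^2<C_\beta$. The case $\rho=0$ requires no expansion, and $\lambda>0$ permits unbounded kurtosis.
\end{remark}

We finish with some standard facts. Consider an algorithm of finite expected cost. For a centered $\varphi\in L^2(P_n)$ and an integer $r\ge1$, let
\[
M_n[\varphi]=\sum_{i\le N_n}\varphi(X_{n,i}),\qquad M_n^{(r)}[\varphi]=\sum_{i\le N_n\wedge r}\varphi(X_{n,i}).
\]
We omit $[\varphi]$ when $\varphi(x)=x-\mu_n$. These sums are terminal values of martingales indexed by the steps of the algorithm. Hence they are centered, sums from different levels are orthogonal, and
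\begin{equation}\label{eq:wald}
E\big(M_n[\varphi]^2\big)=E(N_n)\!\int\!\varphi^2dP_n,\qquad E\big(M_n^{(r)}[\varphi]^2\big)=E(N_n\wedge r)\!\int\!\varphi^2dP_n .
\end{equation}
Rosenthal's inequality \citep[Theorem 2.12]{hall1980} states that $E(M^4)\le C(E\langle M\rangle^2+\sum_jE d_j^4)$ for a martingale with increments $d_j$ and predictable quadratic variation $\langle M\rangle$, where $C$ is absolute. It gives
\begin{equation}\label{eq:ros}
E\big(M_n^{(r)}[\varphi]^4\big)\le C\,E(N_n)\Big\{r\Big(\int\varphi^2dP_n\Big)^2+\int\varphi^4dP_n\Big\}.
\end{equation}
If finitely many $P_n$ are replaced by $f_nP_n$, and the algorithm stops under both hierarchies, then the likelihood ratio of the transcript is $\prod_n\prod_{i\le N_n}f_n(X_{n,i})$.

Below, $c$ and $C$ are positive constants that may differ between occurrences. They depend only on the quantities allowed in the statement being proved, and $\asymp$ denotes bounds in both directions with such constants.

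\section{Error Analysis with Recycled Pilot Samples}\label{sec:upper}

If a sample helps to determine its own weight, the estimate is in general biased. We avoid this by running two half-budget simulations and letting the pilot of each tune the other.

Fix reference scales and a number $K\ge2$. A \emph{pilot} consists of
\[
m_n=\lfloor\bar\nu_n/(2K^2)\rfloor
\]
samples at each level $n$. Only finitely many $m_n$ are nonzero. A \emph{tuning rule} is a measurable map that assigns to a pilot the estimates $\hat\theta_n=(\hat\mu_n,\hat\sigma_n)/v_n\in\Theta_K$ for all $n\ge0$. From these we form
\[
\hat S=\sum_n\hat\sigma_n\sqrt{t_n},\qquad \hat\nu_n=\frac{B\hat\sigma_n}{2\hat S\sqrt{t_n}}\ \ge\ \frac{\bar\nu_n}{2K^2}\ \ge\ m_n .
\]
The \emph{recycled estimator} uses two independent streams $(X^j_{n,i})$, $j=1,2$.
\begin{enumerate}
\item Draw the pilots $\Pi_j=(X^j_{n,i}:n\ge0,\ i\le m_n)$.
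\item For stream $j$, compute $\hat\mu_n$ and $\hat\nu_n$ from the other pilot $\Pi_{3-j}$. Round each $\hat\nu_n$ at random to a neighbouring integer $N^j_n$ with conditional mean $\hat\nu_n$, independently over $n$ and $j$. Extend the $m_n$ pilot samples of stream $j$ to $N_n^j$ samples, and set
\[
Z_j=\sum_n\Big\{\hat\mu_n+\frac1{\hat\nu_n}\sum_{i\le N^j_n}(X^j_{n,i}-\hat\mu_n)\Big\}.
\]
\item Return $Z=(Z_1+Z_2)/2$.
\end{enumerate}
Since $\sum_nt_n\hat\nu_n=B/2$, the expected cost, with both pilots included, is exactly $B$.

Our tuning rules will be built from the following elementary estimate.

\begin{lemma}\label{lem:sample}
Suppose that $\theta_n\in\Theta_K$. Let $\tilde\theta_n$ be the sample mean and sample standard deviation of $m\ge2$ samples from $P_n$, divided by $v_n$ and projected onto $\Theta_K$. Then
\[
E|\tilde\theta_n-\theta_n|^2\le\frac{3K^2E(\Delta_n-\mu_n)^4}{m\,v_n^4}.
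\]
\end{lemma}

\begin{proof}
Put $F=E(\Delta_n-\mu_n)^4\ge\sigma_n^4$. The sample mean has variance at most $F/(m\sigma_n^2)$. The unbiased sample variance $s^2$ has variance at most $2F/m$, and $|s-\sigma_n|\le|s^2-\sigma_n^2|/\sigma_n$. Finally, $\sigma_n\ge v_n/K$, and the projection does not increase the error.
\end{proof}

\begin{theorem}\label{thm:recycle}
Suppose that $\sum_nE(\Delta_n^2)/\bar\nu_n<\infty$. For every tuning rule, the recycled estimator is unbiased and
\begin{equation}\label{eq:crude}
\Var(Z)\le C\sum_n\frac{E(\Delta_n^2)+v_n^2}{\bar\nu_n}.
\end{equation}
If moreover $\sigma_n\le Kv_n$ for all $n$, then
\begin{equation}\label{eq:recycle}
\ell(Z,P)\le CV^2\sum_nw_nE|\hat\theta_n-\theta_n|^2 .
\end{equation}
The constant $C$ depends only on $K$.
\end{theorem}

\begin{proof}
We have
\[
Z_1-\alpha=\sum_n\Big\{\frac1{\hat\nu_n}\sum_{i\le N_n^1}(X^1_{n,i}-\mu_n)+(\mu_n-\hat\mu_n)\Big(\frac{N_n^1}{\hat\nu_n}-1\Big)\Big\}.
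\]
Given $\Pi_2$, the terms are independent and centered, and $\Var(N^1_n\mid\Pi_2)\le\hat\nu_n$. Therefore
\begin{equation}\label{eq:condvar}
E\big((Z_1-\alpha)^2\mid\Pi_2\big)\le\sum_n\frac{\sigma_n^2+(\hat\mu_n-\mu_n)^2}{\hat\nu_n}.
\end{equation}
Each summand is bounded by the corresponding one in \eqref{eq:crude}. So the series converges in $L^2$ and $E(Z_1)=\alpha$. The same holds for $Z_2$, which proves the first assertion.

Now let $\sigma_n\le Kv_n$, and put $\mathcal E_n=E|\hat\theta_n-\theta_n|^2$ and $\mathcal E=\sum_nw_n\mathcal E_n$. With $\tilde S=\sum_n\sigma_n^2\sqrt{t_n}/\hat\sigma_n$,
\[
\frac B2\sum_n\frac{\sigma_n^2}{\hat\nu_n}=\hat S\tilde S\le\Big(\frac{\hat S+\tilde S}2\Big)^2=\Big(S+\frac D2\Big)^2,\qquad D=\sum_n\frac{(\hat\sigma_n-\sigma_n)^2\sqrt{t_n}}{\hat\sigma_n}.
\]
Here $S\le KV$, $D\le K^3V$ and $E(D)\le KV\mathcal E$. The terms of \eqref{eq:condvar} that involve the means have total expectation at most $2K^2V^2\mathcal E/B$. Hence
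\begin{equation}\label{eq:half}
\tfrac12B\Var(Z_1)\le S^2+CV^2\mathcal E .
\end{equation}

It remains to control the dependence between the two halves. Regard $A_n=\sum_{i\le m_n}(X_{n,i}-\mu_n)$ and $h_n=1/\hat\nu_n$ as functions of one and the same pilot. Given both pilots, $Z_1$ and $Z_2$ are independent, and $Z_j-\alpha$ has conditional mean $\sum_nA_n(\Pi_j)h_n(\Pi_{3-j})$. Since the pilots are independent and identically distributed,
\[
\Cov(Z_1,Z_2)=\sum_{n,l}c_{nl}c_{ln},\qquad c_{nl}=E(A_nh_l),
\]
where both indices range over the finitely many levels with pilot samples. Put $s_n^2=m_n\sigma_n^2$. The variables $A_n/s_n$ are centered and orthonormal. Using $2c_{nl}c_{ln}\le c_{nl}^2s_l^2/s_n^2+c_{ln}^2s_n^2/s_l^2$ and then Bessel's inequality, we obtain
\[
\Cov(Z_1,Z_2)\le\sum_ls_l^2\sum_n\frac{c_{nl}^2}{s_n^2}\le\sum_ls_l^2\Var(h_l).
\]
Let $\sigma_n'=\max(\sigma_n,v_n/K)$ and $S'=\sum_n\sigma'_n\sqrt{t_n}$. Then $|\hat\sigma_n-\sigma_n'|\le|\hat\sigma_n-\sigma_n|$, so
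\[
\Big|h_l-\frac{2S'\sqrt{t_l}}{B\sigma_l'}\Big|\le\frac2{\bar\nu_l}\Big(K\sum_nw_n|\hat\theta_n-\theta_n|+K^3|\hat\theta_l-\theta_l|\Big).
\]
By Jensen's inequality, $\Var(h_l)\le C(\mathcal E+\mathcal E_l)/\bar\nu_l^2$. As $s_l^2\le\bar\nu_lv_l^2$, it follows that $\Cov(Z_1,Z_2)\le CV^2\mathcal E/B$. Together with \eqref{eq:half} and $\Var(Z)=\frac12\Var(Z_1)+\frac12\Cov(Z_1,Z_2)$, this gives \eqref{eq:recycle}.
\end{proof}

\begin{remark}
The estimates $\hat\theta_n$ may depend on each other in any way. In particular, levels without pilot samples may be extrapolated from the others. A poor tuning rule affects the variance, but never the mean.
\end{remark}

\section{Minimax Error Analysis}\label{sec:lower}

Call $P$ an \emph{interior point} of $\cP$ if, for every $n$ and every bounded $\varphi$ centered under $P_n$, replacing $P_n$ by $(1+h\varphi)P_n$ gives a member of $\cP$ for all sufficiently small $|h|$. A hierarchy that satisfies the constraints of Assumption \ref{ass:box} or \ref{ass:geo} strictly is an interior point of that class. Define
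\[
T_P=\alpha+\sum_n\frac{M_n}{\nu_n}.
\]
This is a finite sum that depends on the transcript and on the unknown parameters. The next lemma shows that an algorithm with a small loss must predict it accurately.

\begin{lemma}\label{lem:identity}
Let $Z$ be admissible for $\cP$, let $P$ be an interior point, and put $y_n=E(N_n)/\nu_n$. Then $y_n>0$ and
\begin{equation}\label{eq:identity}
\frac{\ell(Z,P)}B\ \ge\ E(Z-T_P)^2\ \ge\ \sum_n\frac{\sigma_n^2}{\nu_n}\,\frac{(1-y_n)^2}{y_n}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $E(ZM_n)=\sigma_n^2$. Fix a bounded centered $\varphi$, and let $P^h$ be the perturbed hierarchy. Put $N=N_n$, $\cL_{h,i}=\prod_{j\le i}(1+h\varphi(X_{n,j}))$ and $\cL_h=\cL_{h,N}$. Unbiasedness under $P^h$ and $P$ gives
\begin{equation}\label{eq:diff}
\int x\varphi(x)\,dP_n(x)=E\Big[Z\big(\sqrt{\cL_h}+1\big)\,\frac{\sqrt{\cL_h}-1}{h}\Big].
\end{equation}
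The sample $X_{n,i+1}$ is independent of $\ind_{\{N>i\}}\cL_{h,i}$. Telescoping therefore yields
\[
1-E\sqrt{\cL_h}=\Big(1-\int\sqrt{1+h\varphi}\,dP_n\Big)\sum_{i\ge0}E\big(\ind_{\{N>i\}}\sqrt{\cL_{h,i}}\big).
\]
The $i$th summand tends to $P(N>i)$ as $h\to0$, and it is at most $\{P(N>i)P^h(N>i)\}^{1/2}$. The summands with $i\ge I$ thus add up to at most $\{B\,E(N-I)^+\}^{1/2}$, uniformly in small $h$. This justifies the telescoping and shows that the series tends to $E(N)$. Since $E\cL_h=1$, we obtain
\[
h^{-2}E\big(\sqrt{\cL_h}-1\big)^2\to\tfrac14E(N)\int\varphi^2dP_n=\tfrac14E\big(M_n[\varphi]^2\big).
\]
Also $(\sqrt{\cL_h}-1)/h\to M_n[\varphi]/2$ almost surely, so this convergence holds in $L^2$. The factor $Z(\sqrt{\cL_h}+1)$ is bounded in $L^2$ by admissibility. It converges to $2Z$ almost surely, and hence weakly in $L^2$. Passing to the limit in \eqref{eq:diff} gives $E(ZM_n[\varphi])=\int x\varphi\,dP_n$. By \eqref{eq:wald}, both sides are continuous in $\varphi\in L^2(P_n)$, so we may take $\varphi(x)=x-\mu_n$. Thus $E(ZM_n)=\sigma_n^2$, and in particular $y_n>0$.

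By \eqref{eq:oracle} and \eqref{eq:wald},
\begin{equation}\label{eq:T}
E\big((Z-\alpha)(T_P-\alpha)\big)=\frac{S^2}B,\qquad E(T_P-\alpha)^2=\frac{S^2}{B^2}\sum_nt_nE(N_n)\le\frac{S^2}B .
\end{equation}
Expanding the square proves the first inequality in \eqref{eq:identity}. The second is Bessel's inequality for the orthogonal variables $M_n$, because $E((Z-T_P)M_n)=\sigma_n^2(1-y_n)$ and $E(M_n^2)=\sigma_n^2\nu_ny_n$.
\end{proof}

The last expression in \eqref{eq:identity} involves only expected sample sizes, and it is not enough for our purpose. An algorithm might learn $\sigma_n$ on a rare but very long run, and so make $E(N_n)$ almost correct. We shall perturb the means to penalize such runs, and perturb the standard deviations to penalize the short ones.

Fix a hierarchy $P^\circ$, whose parameters carry a superscript $\circ$, and a finite set $\Lambda$ of levels.

\begin{assumption}\label{ass:family}
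There is a constant $H$ such that each $n\in\Lambda$ has numbers $k_n\ge1$, $\varepsilon_n>0$ and probability laws $f_n(\cdot\,;a,b)P_n^\circ$, $(a,b)\in[-1,1]^2$, with the following properties.
\begin{enumerate}
\item[(i)] The law has mean $\mu_n^\circ+a\varepsilon_n\sigma_n^\circ/\sqrt{k_n}$, standard deviation $(1+b\varepsilon_n)\sigma_n^\circ$, and fourth central moment at most $Hk_n(\sigma_n^\circ)^4$.
\item[(ii)] The density takes values in $[1/2,2]$ and is continuously differentiable in $(a,b)$. The scores $s_n^a=\partial_a\log f_n$ and $s_n^b=\partial_b\log f_n$ are bounded by $H\varepsilon_n$ in absolute value, and their second moments under this law are at most $H\varepsilon_n^2/k_n$.
\item[(iii)] $\varepsilon_n\le1/100$, $\ \nu_n^\circ\varepsilon_n^2\le k_n/4$ and $q_n^\circ\le1/2$.
\end{enumerate}
\end{assumption}

For $u=(a_n,b_n)_{n\in\Lambda}$, let $P^u$ be the hierarchy obtained by substituting these laws into $P^\circ$.

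\begin{lemma}\label{lem:main}
Let Assumption \ref{ass:family} hold, and let every $P^u$ be an interior point of $\cP$. Then every algorithm admissible for $\cP$ satisfies
\[
\sup_u\ell(Z,P^u)\ge c\,(S^\circ)^2\sum_{n\in\Lambda}q_n^\circ\varepsilon_n^2,
\]
where $c>0$ depends only on $H$.
\end{lemma}

\begin{proof}
Draw $u$ uniformly and run the algorithm under $P^u$. We write $\EE$ for the joint expectation and $E_u$ for the expectation given $u$. Put $T=T_{P^u}$ and $R=Z-T$. By \eqref{eq:oracle} and Lemma \ref{lem:identity}, it suffices to prove
\begin{equation}\label{eq:goal}
\EE(R^2)\ge c\sum_{n\in\Lambda}\frac{\varepsilon_n^2(\sigma_n^\circ)^2}{\nu_n^\circ}.
\end{equation}
For all $u$ and $n\in\Lambda$, we have $\sigma_n/\sigma_n^\circ\in[0.99,1.01]$, $\nu_n/\nu_n^\circ\in[0.98,1.03]$ and $q_n\le0.52$. Define
\[
\chi_n=(1-a_n^2)(1-b_n^2),\qquad r_n=\lceil k_n/\varepsilon_n^2\rceil .
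\]
Then $\EE\chi_n=4/9$, the partial derivatives of $\chi_n$ are bounded by $2$, and $\max(4\nu_n^\circ,k_n)\le r_n\le2k_n/\varepsilon_n^2$. Let $\gamma\in(0,1/2)$ be a constant to be chosen in Step 4. We divide $\Lambda$ into
\begin{align*}
\Lambda_1&=\{n\in\Lambda:\ \EE|y_n-1|>\gamma\},\\
\Lambda_2&=\{n\in\Lambda\setminus\Lambda_1:\ \EE(\chi_nN_n\ind_{\{N_n>r_n\}})>\gamma\nu_n^\circ\},
\end{align*}
and the remaining set $\Lambda_3$. On $\Lambda_2\cup\Lambda_3$ we have $\EE(N_n)\le2\nu_n^\circ$.

\emph{Step 1: wrong expected sample sizes.} For $n\in\Lambda_1$, the Cauchy--Schwarz inequality gives
\[
\EE\frac{(1-y_n)^2}{y_n}\ge\frac{(\EE|1-y_n|)^2}{1+\EE|1-y_n|}\ge\frac{\gamma^2}{1+\gamma}.
\]
Averaging \eqref{eq:identity} over $u$, we get
\begin{equation}\label{eq:L1}
\EE(R^2)\ge c\gamma^2\sum_{n\in\Lambda_1}(\sigma_n^\circ)^2/\nu_n^\circ .
\end{equation}

\emph{Step 2: orthogonal test variables.} Let $\cL$ be the likelihood ratio of the transcript under $P^u$ relative to $P^{0}$, the hierarchy with $u=0$. Put
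\begin{alignat*}{4}
W_n&=\ind_{\{N_n>r_n\}},&\qquad \partial_n&=\partial/\partial a_n,&\qquad s_n&=s_n^a&\qquad&\text{for }n\in\Lambda_2,\\
W_n&=M_n\ind_{\{N_n\le r_n\}},& \partial_n&=\partial/\partial b_n,& s_n&=s_n^b&&\text{for }n\in\Lambda_3,
\end{alignat*}
and define
\[
G_n=W_n\frac{\partial_n(\chi_n\cL)}{\cL}=W_n\big(\chi_nM_n[s_n]+\partial_n\chi_n\big).
\]
The scores are centered, and Steps 3 and 4 show that $G_n$ is square integrable. For a fixed transcript, $\partial_nW_n=0$, and $G_n$ depends on $u$ only through $(a_n,b_n)$. Moreover, $\chi_n$ vanishes at both ends of the differentiated coordinate. We use Fubini's theorem and integrate by parts in that coordinate, with the transcript held fixed. Since $Z$ does not depend on $u$, this gives
\[
\EE(G_nG_l)=0\quad(l\ne n),\qquad \EE(RG_n)=\EE(\chi_nW_n\,\partial_nT).
\]
The last integrand is integrable by the formulas for $\partial_nT$ below. By Bessel's inequality,
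\begin{equation}\label{eq:bessel}
\EE(R^2)\ge\sum_{n\in\Lambda_2\cup\Lambda_3}\frac{\{\EE(\chi_nW_n\,\partial_nT)\}^2}{\EE(G_n^2)}.
\end{equation}
We now estimate a single term of this sum and drop the index $n$.

\emph{Step 3: long runs.} Let $n\in\Lambda_2$. Then $\partial T=\varepsilon\sigma^\circ k^{-1/2}(1-N/\nu)$. On $\{N>r\}$ we have $N/\nu\ge2$, and so $N/\nu-1\ge N/(3\nu^\circ)$. Thus
\[
|\EE(\chi W\partial T)|\ge\frac{\gamma\varepsilon\sigma^\circ}{3\sqrt k}.
\]
By \eqref{eq:wald} and Markov's inequality,
\[
\EE(G^2)\le\frac{2H\varepsilon^2}k\EE(N)+\frac{8\,\EE(N)}r\le\frac{C\nu^\circ\varepsilon^2}k .
\]
The term in \eqref{eq:bessel} is therefore at least $c\gamma^2(\sigma^\circ)^2/\nu^\circ$.

\emph{Step 4: short runs.} Let $n\in\Lambda_3$. From \eqref{eq:ros} and Assumption \ref{ass:family},
\begin{equation}\label{eq:fourth}
\EE\big((M^{(r)})^4\big)\le C(\sigma^\circ)^4r\nu^\circ,\qquad \EE\big(M^{(r)}[s]^4\big)\le C\nu^\circ/r,
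\end{equation}
with $C$ independent of $\gamma$. On $\{N\le r\}$, the sums $M$ and $M[s]$ equal their truncated versions. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:G3}
\EE(G^2)\le2\,\EE\big((M^{(r)})^2M^{(r)}[s]^2\big)+8\,\EE(M^2)\le C(\sigma^\circ)^2\nu^\circ .
\end{equation}
Differentiating $T-\alpha=(S/B)\sum_lM_l\sqrt{t_l}/\sigma_l$, we find
\[
\partial T=\frac{\varepsilon\sigma^\circ}{\sigma}\Big(q\,(T-\alpha)-\frac M\nu\Big).
\]
Put $z=E_u(W^2)/(\sigma^2\nu)$. We have $WM=W^2$, and $E_u(T-\alpha)^2\le\sigma^2/(q\nu)$ by \eqref{eq:oracle} and \eqref{eq:T}. Hence
\begin{equation}\label{eq:num}
-E_u(W\partial T)\ge\varepsilon\sigma^\circ\sigma\,(z-\sqrt{qz})\ge\tfrac12\varepsilon\sigma^\circ\sigma\,(z-q).
\end{equation}
Next, $W^2=(M^{(r)})^2-(M^{(r)})^2\ind_{\{N>r\}}$. So \eqref{eq:wald} implies $z\ge y-d$, where
\[
d=\frac1\nu E_u\Big[\Big(N+\frac{(M^{(r)})^2}{\sigma^2}\Big)\ind_{\{N>r\}}\Big].
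\]
Because $n\in\Lambda_3$, we have $\EE(\chi N\ind_{\{N>r\}})\le\gamma\nu^\circ$, and thus $\EE(\chi^2\ind_{\{N>r\}})\le\gamma\nu^\circ/r$. With \eqref{eq:fourth} and the Cauchy--Schwarz inequality, this yields $\EE(\chi d)\le C\sqrt\gamma$. Since $z-q\ge0.48-|y-1|-d$,
\[
\EE\big(\chi\sigma(z-q)\big)\ge\sigma^\circ\big(0.99\cdot0.48\cdot\tfrac49-C\sqrt\gamma\big)\ge\sigma^\circ/10
\]
for a sufficiently small $\gamma$ depending only on $H$. We fix this $\gamma$. By \eqref{eq:num}, $|\EE(\chi W\partial T)|\ge\varepsilon(\sigma^\circ)^2/20$. In view of \eqref{eq:G3}, the term in \eqref{eq:bessel} is at least $c\varepsilon^2(\sigma^\circ)^2/\nu^\circ$.

Adding \eqref{eq:L1} and \eqref{eq:bessel} proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:law}
There are absolute constants $c,C>0$ such that, for all costs $t_n\ge1$, every class $\cP=\cP(v,\delta,k)$ as in Assumption \ref{ass:box}, and every $B>0$,
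\[
c\sum_{n:\,w_n\le1/2}\min\Big\{w_n\delta_n^2,\frac{k_nt_n}B\Big\}\ \le\ \frac{\cR(B,\cP)}{V^2}\ \le\ C\sum_n\min\Big\{w_n\delta_n^2,\frac{k_nt_n}B\Big\}.
\]
The upper bound is attained by a recycled estimator. The two sums differ by at most one term, and they coincide if $\max_nw_n\le1/2$.
\end{theorem}

\begin{proof}
The $n$th summand equals $w_n\min\{\delta_n^2,k_n/\bar\nu_n\}$.

For the upper bound, take $K=2$. If $\bar\nu_n\delta_n^2\ge k_n$, then $\bar\nu_n\ge16$, so $m_n\ge\max(2,\bar\nu_n/16)$, and we use the estimate of Lemma \ref{lem:sample}. At all other levels we put $\hat\theta_n=(0,1)$. In both cases $E|\hat\theta_n-\theta_n|^2\le C\min\{\delta_n^2,k_n/\bar\nu_n\}$, and Theorem \ref{thm:recycle} applies.

For the lower bound we use three-point laws. Given $v>0$, $k\ge4$ and $0<\varepsilon\le1/100$, put $x=v\sqrt{k/2}$ and define $Q_{a,b}$ on $\{-x,0,x\}$ by
\begin{equation}\label{eq:three}
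Q_{a,b}(\{\pm x\})=\frac1k\Big((1+b\varepsilon)^2+\frac{a^2\varepsilon^2}k\pm\frac{a\varepsilon}{\sqrt2}\Big).
\end{equation}
This law has mean $a\varepsilon v/\sqrt k$ and standard deviation $(1+b\varepsilon)v$. By Minkowski's inequality, its fourth central moment is at most $((0.52k)^{1/4}+0.01)^4v^4<kv^4$. The masses at $\pm x$ lie in $[0.97/k,1.03/k]$, and the mass at zero is at least $0.48$. All three have partial derivatives of size $O(\varepsilon/k)$. So the scores are $O(\varepsilon)$ at $\pm x$ and $O(\varepsilon/k)$ at zero. Parts (i) and (ii) of Assumption \ref{ass:family} therefore hold relative to $Q_{0,0}$, with an absolute $H$.

At level $n$, take $v=v_n$, $k=k_n$, $P_n^\circ=Q_{0,0}$ and
\[
\varepsilon_n=\tfrac1{50}\min\big\{\delta_n,\sqrt{k_n/\bar\nu_n}\big\}.
\]
Then $S^\circ=V$, $q_n^\circ=w_n$ and $\nu_n^\circ=\bar\nu_n$. Part (iii) holds on every finite set $\Lambda\subset\{n:w_n\le1/2\}$, and every $P^u$ satisfies Assumption \ref{ass:box} strictly. We apply Lemma \ref{lem:main} and take the supremum over $\Lambda$.
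\end{proof}

\begin{remark}
Since $V/2\le S\le3V/2$ on the class, Theorem \ref{thm:law} gives \eqref{eq:intro}. It uses no ordering of the levels and no regularity of the sequences $t_n,v_n,\delta_n,k_n$, so it holds for any countable index set. For an example close to the limit of finite work-variance products, take $t_n=2^n$, constant $\delta_n$ and $k_n$, and $w_n\asymp(n+1)^{-a}$ with $a>1$. The minimax loss then has order $(\log B)^{1-a}$.
\end{remark}

\section{Geometric Hierarchies}\label{sec:geo}

Under Assumption \ref{ass:geo} the limit $\theta_\infty$ is unknown, so the fine levels have to be extrapolated from the coarse ones. From now on,
\[
\kappa=p-\tfrac12+2\rho .
\]
In this section $v_n=2^{-pn}$. Thus $w_n\asymp2^{-(p-1/2)n}$ and $\bar\nu_n=B2^{-(p+1/2)n}/V$. For large $B$, let $L$ be the largest integer such that
\begin{equation}\label{eq:L}
2^{(\kappa+1+\lambda)L}\le B/(4K^2V).
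\end{equation}

\begin{theorem}\label{thm:geo}
For all sufficiently large $B$, with constants depending only on $p,\rho,\lambda$ and $K$,
\[
\cR\big(B,\cG(p,\rho,\lambda,K)\big)\asymp B^{-\kappa/(\kappa+1+\lambda)} .
\]
The rate is attained by the recycled estimator with $\hat\theta_n=\tilde\theta_{n\wedge L}$, where $\tilde\theta_n$ is the estimate of Lemma \ref{lem:sample} computed from the pilot.
\end{theorem}

\begin{proof}
For $n\le L$, \eqref{eq:L} gives $\bar\nu_n\ge4K^2$, so $m_n\ge\max(2,\bar\nu_n/(4K^2))$. By Lemma \ref{lem:sample},
\[
E|\hat\theta_n-\theta_n|^2\le C2^{(p+1/2+\lambda)n}/B,\qquad n\le L .
\]
At $n=L$ the right-hand side is at most $C2^{-2\rho L}$. For $n>L$ we have $|\theta_n-\theta_L|\le2K2^{-\rho L}$, so the mean square error there is also at most $C2^{-2\rho L}$. Theorem \ref{thm:recycle} yields
\[
\ell(Z,P)\le C\sum_{n\le L}\frac{2^{(1+\lambda)n}}B+C2^{-2\rho L}\sum_{n>L}2^{-(p-1/2)n}\le C2^{-\kappa L}.
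\]
Conversely, $\cG(p,\rho,\lambda,K)$ contains $\cP(v,\delta,k)$ with $\delta_n=2^{-\rho n}/2$ and $k_n=4\cdot2^{\lambda n}$. For large $B$ we have $w_L\le1/2$, and both $w_L\delta_L^2$ and $k_Lt_L/B$ have order $2^{-\kappa L}$. The term $n=L$ in Theorem \ref{thm:law} gives the lower bound. Finally, $2^{-\kappa L}\asymp B^{-\kappa/(\kappa+1+\lambda)}$.
\end{proof}

\begin{remark}
For $\lambda=0$, the loss is equivalent to additional work of order $2^L$, the cost of one sample at the truncation level. For $p=\rho=1$ this work is $B^{2/7}$ and the loss is $B^{-5/7}$. With the same orders, a discarded uniform pilot adds a term of order $N2^m/B$ to the bound $N^{-1}+2^{-5m/2}$ of \citet{he2026}. The smallest order of that sum is $B^{-5/12}$, and it measures the distance to $\min_\pi g(\pi)\ge S^2$.
\end{remark}

The lower bound is not peculiar to three-point laws. It also holds near any hierarchy of bounded kurtosis, strictly inside the class, whose rescaled increments have a sufficiently nondegenerate limit law.

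\begin{theorem}\label{thm:local}
Let $P^\circ\in\cG(p,\rho,0,K')$ with $K'<K$. Suppose that, under $P^\circ$, the variables $2^{pn}\Delta_n$ converge in law to a limit with at least three points in its support. Then there is $c>0$, independent of $B$, with the following property. For all sufficiently large $B$, every algorithm admissible for $\cG(p,\rho,0,K)$ has loss at least $cB^{-\kappa/(\kappa+1)}$ at some $P$ in that class which differs from $P^\circ$ only at level $L$ and satisfies $|dP_L/dP_L^\circ-1|\le2^{-\rho L}$.
\end{theorem}

\begin{proof}
Let $\zeta_n=(\Delta_n-\mu_n^\circ)/\sigma_n^\circ$. The fourth moment bound makes the first two moments of $2^{pn}\Delta_n$ converge. Hence $\zeta_n$ converges in law to a variable $\zeta$ with at least three support points. Choose continuous bump functions $g_1,g_2,g_3$ concentrated near three of them. If the bumps are narrow enough, the matrix $(E\,\zeta^ig_j(\zeta))_{0\le i\le2,\,1\le j\le3}$ is invertible, since after scaling its columns it is close to a Vandermonde matrix. The corresponding matrices for $\zeta_n$ converge to it. So, for large $n$, there are uniformly bounded linear combinations $\varphi_n,\psi_n$ of the $g_j(\zeta_n)$ with
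\[
E\big((1,\zeta_n,\zeta_n^2)\varphi_n\big)=(0,1,0),\qquad E\big((1,\zeta_n,\zeta_n^2)\psi_n\big)=(0,0,1).
\]
Take $\Lambda=\{L\}$, $k_L=1$, $\varepsilon_L=\varepsilon=c_02^{-\rho L}$ and
\[
f_L=1+a\varepsilon\varphi_L+\big((1+b\varepsilon)^2+a^2\varepsilon^2-1\big)\psi_L .
\]
Under this density, $\zeta_L$ has mean $a\varepsilon$ and standard deviation $1+b\varepsilon$. Both $f_L-1$ and its partial derivatives are $O(\varepsilon)$. Moreover, $\nu_L^\circ\asymp2^{2\rho L}$ and $q_L^\circ\to0$. For small $c_0$ and large $B$, it follows that Assumption \ref{ass:family} holds with $H$ independent of $B$, that $|f_L-1|\le2^{-\rho L}$, and that every $P^u$ satisfies the constraints with constant $K$ strictly. Lemma \ref{lem:main} gives the result, because $q_L^\circ\varepsilon^2\asymp2^{-\kappa L}$.
\end{proof}

\section{Sample Allocation with Unknown Orders}\label{sec:adapt}

The level $L$ in \eqref{eq:L} depends on $p$ and $\rho$. The Heston experiments of \citet{he2026} show that $\rho$ can be hard to measure even from very large samples. We now remove the need for either order. Throughout this section $\lambda=0$ and $K$ is fixed, and we write
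\[
\cG(p,\rho)=\cG(p,\rho,0,K),\qquad \psi_B=(\log B/B)^{\kappa/(\kappa+1)} .
\]

\begin{theorem}\label{thm:adapt}
For each $B\ge3$ there is an algorithm $Z_B$, depending only on $B$ and $K$, with the following property. For every $p>1/2$ and $\rho>0$ it is admissible for $\cG(p,\rho)$, and
\[
\sup_{P\in\cG(p,\rho)}\ell(Z_B,P)\le C\psi_B\qquad\text{for }B\ge B_0,
\]
where $C$ and $B_0$ depend only on $p,\rho$ and $K$.
\end{theorem}

\begin{proof}
Let $J=\lceil16\log B\rceil$. We use the familiar median device. Suppose that each of $J$ independent estimates has mean square error at most $e^2$. By the inequalities of Chebyshev and Hoeffding, more than half of them are within $2e$ of the target, except with probability $\exp(-J/8)\le B^{-2}$. On that event their coordinatewise median is within $2e$ of the target in each coordinate.

\emph{Step 1: reference scales.} Put $j=\lceil\sqrt{\log B}\rceil$. At each of the levels $j$ and $j+1$, draw $J$ blocks of $\lceil\log^5B\rceil$ samples. Let $s_j,s_{j+1}$ be the medians of the block standard deviations, and put $\hat p=\log_2(s_j/s_{j+1})$. If this is undefined or smaller than $1/2+1/\log B$, put $\hat p=1$. If the stage would cost more than $B/2$, skip it and put $\hat p=1$. These samples are not used again. Their cost is $B^{o(1)}$, and we denote the remaining budget by $B'$. Define
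\[
v_n=2^{-\hat pn}+B^{-1}(n+1)^{-2}2^{-n/2}.
\]
We run the recycled estimator with these scales, the budget $B'$, the constant $3K$ in place of $K$, and the tuning rule of Step 2.

For every value of $\hat p$, we have $V\le C\log B$ and $\bar\nu_n\ge(n+1)^{-2}2^{-n}/(2V)$. Since $p>1/2$, Theorem \ref{thm:recycle} applies conditionally on $\hat p$. It gives $E(Z_B\mid\hat p)=\alpha$ and $\Var(Z_B\mid\hat p)\le C\log^2B$. This proves admissibility.

From now on $B$ is large. We have $\sigma_j/\sigma_{j+1}=2^p(1+O(2^{-\rho j}))$. By the proof of Lemma \ref{lem:sample}, each block standard deviation has relative mean square error $O(\log^{-5}B)$. Hence $|\hat p-p|\le\log^{-2}B$, except with probability $2B^{-2}$. The exceptional event contributes $O(B^{-1}\log^2B)$ to $B\Var(Z_B)$. We condition on a value of $\hat p$ outside it.

Let $n_1=O(\log B)$ be the last level with $2^{-(p-1/2)n}\ge1/B$. Then
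\[
2^{-pn}\le2v_n\quad(n\ge0),\qquad v_n\le3\cdot2^{-pn}\quad(n\le n_1),\qquad V\asymp1,\qquad \sum_{n>n_1}w_n\le\frac CB .
\]
For the first inequality, use the first term of $v_n$ when $n\le\log^2B$ and the second term otherwise. Thus \eqref{eq:recycle} applies, all $\theta_n=(\mu_n,\sigma_n)/v_n$ are bounded, and $\theta_n\in\Theta_{3K}$ for $n\le n_1$. The levels beyond $n_1$ contribute $O(1/B)$ to \eqref{eq:recycle}.

\emph{Step 2: the tuning rule.} Let $n_*$ be the last level with $m_n\ge2J$. If there is none, the rule returns $\hat\theta_n=(0,1)$ for all $n$. Under our conditioning, $\bar\nu_n\asymp B2^{-(p+1/2)n}$ for $n\le n_1$. So $n_*$ exists, $n_*<n_1$ and $\bar\nu_{n_*}\asymp J$. For $n\le n_*$, form $J$ blocks of $\lfloor m_n/J\rfloor$ pilot samples. Take the coordinatewise median of the block estimates of Lemma \ref{lem:sample}, and substitute these medians into
\[
\xi_n=\big(\mu_n/\sigma_n,\ \log(\sigma_n/\sigma_{n-1})\big),\qquad\sigma_{-1}=1,
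\]
to obtain estimates $\tilde\xi_n$. The ratio and the logarithm are Lipschitz on $\Theta_{3K}$, and $\bar\nu_n$ is decreasing. Hence there is a constant $C_0$, depending only on $K$, such that the event
\begin{equation}\label{eq:good}
|\tilde\xi_n-\xi_n|\le e_n:=C_0\sqrt{J/\bar\nu_n}\qquad\text{for all }n\le n_*
\end{equation}
has probability at least $1-(n_*+1)B^{-2}\ge1-1/B$. Following Lepskii's method, define
\[
\hat L=\min\{l\le n_*:\ |\tilde\xi_n-\tilde\xi_l|\le3e_n\text{ for all }l\le n\le n_*\},\qquad \hat\xi_n=\tilde\xi_{n\wedge\hat L}.
\]
Let $\hat\sigma_n$ be the projection of $\exp(\sum_{l\le n}\hat\xi_l^{(2)})$ onto $[v_n/(3K),3Kv_n]$. Let $\hat\mu_n$ be the projection of $\hat\sigma_n\hat\xi_n^{(1)}$ onto $[-3Kv_n,3Kv_n]$. Here the superscripts denote coordinates. This rule uses neither $p$ nor $\rho$.

\emph{Step 3: the error.} By Assumption \ref{ass:geo}, $\xi_n$ has a limit $\xi_\infty$, and $|\xi_n-\xi_\infty|\le C_12^{-\rho n}$ with $C_1=C_1(p,\rho,K)$. In this step, let $L$ be the first level with $2C_12^{-\rho L}\le e_L$. Since $e_n^2\asymp2^{(p+1/2)n}\log B/B$ for $n\le n_*$, $e_{n_*}\asymp1$ and $\rho>0$, we have
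\[
1\le L\le n_*,\qquad 2^{(\kappa+1)L}\asymp B/\log B .
\]
On the event \eqref{eq:good}, $|\tilde\xi_n-\tilde\xi_L|\le e_n+2e_L\le3e_n$ for $L\le n\le n_*$, so $\hat L\le L$. It follows that $|\hat\xi_n-\xi_n|\le4e_n$ for $n\le L$. For $n>L$ we have $\hat\xi_n=\hat\xi_L$, and thus $|\hat\xi_n-\xi_n|\le5e_L$. Summing the errors in the second coordinates, and noting that the projections do not increase the errors, we get
\[
|\hat\theta_n-\theta_n|\le C\big(1+(n-L)^+\big)e_{n\wedge L},\qquad n\le n_1 .
\]
Consequently, on this event,
\[
\sum_{n\le n_1}w_n|\hat\theta_n-\theta_n|^2\le C\sum_{n\le L}w_ne_n^2\le C\,\frac{2^L\log B}B\le C\psi_B .
\]
The complementary event contributes $O(1/B)$. By \eqref{eq:recycle}, $B'\Var(Z_B\mid\hat p)\le S^2+C\psi_B$. Finally, $B/B'=1+B^{-1+o(1)}$, and all terms of order $B^{-1+o(1)}$ are $o(\psi_B)$.
\end{proof}

The logarithm is necessary even if $p$ is known and $\rho$ can take only two values.

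\begin{theorem}\label{thm:log}
Let $p>1/2$, $0\le\rho<\rho'$ and $\tau>\kappa/(\kappa+1)$. Suppose that, for all large $B$, the algorithm $Z_B$ is admissible for $\cG(p,\rho)$ and has loss at most $B^{-\tau}$ on $\cG(p,\rho')$. Then
\[
\liminf_{B\to\infty}\ \psi_B^{-1}\sup_{P\in\cG(p,\rho)}\ell(Z_B,P)>0 .
\]
\end{theorem}

The hypothesis holds for some $\tau$ whenever the algorithm comes within a power of $\log B$ of the minimax rate on $\cG(p,\rho')$.

\begin{proof}
Suppose that the supremum is at most $\eta_B\psi_B$ along a sequence of budgets, with $\eta_B\to0$. All limits below are taken along this sequence. We may enlarge $\eta_B$ so that $\eta_B\ge1/\log\log B$. Choose a level $L$ with $2^{-\kappa L}\asymp\sqrt{\eta_B}\,\psi_B$, and put $\varepsilon=2^{-\rho L}/100$.

We use the laws \eqref{eq:three} with $k=4$ and $v=2^{-pn}$. Let $P^0$ have the law $Q_{0,0}$ at every level, so that $P^0\in\cG(p,\rho')$. Let $P^1$ be obtained by substituting $Q_{0,1}$ at level $L$. Write $\sigma,\nu,q$ for the parameters of this level under $P^1$. Then
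\[
\nu\varepsilon^2\asymp B2^{-(\kappa+1)L}\asymp\eta_B^{(\kappa+1)/(2\kappa)}\log B,
\]
which tends to infinity and is $o(\log B)$. Let $P^2$ have $Q_{a,1}$ at level $L$, where $a$ is chosen to give the mean $h=\sigma/\sqrt\nu$. This is possible because $a\asymp(\nu\varepsilon^2)^{-1/2}\to0$. All three hierarchies are interior points of $\cG(p,\rho)$.

Write $T_i=T_{P^i}$ and $S_i=S(P^i)$, and put $\omega=\varepsilon h$. Then $B\omega^2=qS_1^2\varepsilon^2\asymp2^{-\kappa L}$. With $d=\tau-\kappa/(\kappa+1)>0$, Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:three-bounds}
E_0(Z_B-T_0)^2\le B^{-d}\omega^2,\qquad E_i(Z_B-T_i)^2=o(\omega^2),\quad i=1,2 .
\end{equation}
The second inequality in \eqref{eq:identity} also gives $E_1(N_L)/\nu\to1$. The Kullback--Leibler divergence of the transcript law under $P^1$ from that under $P^i$ is $E_1(N_L)$ times the divergence for one sample at level $L$. For the three-point laws, the latter is $O(\varepsilon^2)$ if $i=0$ and $O(a^2\varepsilon^2)$ if $i=2$. So the transcript laws satisfy
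\[
\KL(P^1\|P^0)=o(\log B),\qquad \KL(P^1\|P^2)=O(1).
\]
By the data processing inequality, every event $A$ of the transcript satisfies
\[
P^1(A)\log\frac1{P^i(A)}\le\KL(P^1\|P^i)+\log2 .
\]
Apply this to $A=\{|Z_B-T_i|>\gamma\omega\}$, for a fixed $\gamma>0$ and $i=0,2$. By \eqref{eq:three-bounds}, $P^i(A)$ is $O(B^{-d})$ for $i=0$ and $o(1)$ for $i=2$. In both cases $P^1(A)\to0$. Using \eqref{eq:three-bounds} for $i=1$ as well, we conclude that
\begin{equation}\label{eq:close}
\frac{T_2-T_1}\omega\to0,\qquad\frac{T_0-T_1}\omega\to0\qquad\text{in $P^1$-probability.}
\end{equation}

Now $T_2-T_1=h(1-N_L/\nu)$ and $\omega\le h$, so $N_L/\nu\to1$ in $P^1$-probability. By Kolmogorov's maximal inequality, $M_L$ then differs from $\sum_{i\le\lfloor\nu\rfloor}X_{L,i}$ by $o(\sigma\sqrt\nu)$ in probability. The variables $X_{L,i}/\sigma$ are centered and uniformly bounded, and $\nu\to\infty$. Hence $M_L/(\sigma\sqrt\nu)$ converges in law to a standard normal variable. On the other hand, all means vanish under $P^0$ and $P^1$, and the definition of $T_P$ gives
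\[
\frac{T_0-T_1}\omega=\frac{S_0}{S_1}\,\frac{M_L}{\sigma\sqrt\nu}+\Big(\frac{S_0}{S_1}-1\Big)\frac{T_1}\omega .
\]
Here $|S_0/S_1-1|\le q\varepsilon$. By \eqref{eq:T}, the last term has $L^2(P^1)$ norm at most $\sqrt q\to0$. So $(T_0-T_1)/\omega$ has a standard normal limit, which contradicts \eqref{eq:close}.
\end{proof}

\section{Conclusion and Discussions}\label{sec:end}

We have determined, up to constant factors, the efficiency that exactly unbiased multilevel algorithms lose by having to learn their own allocation. On the classes of Assumption \ref{ass:box} with no dominant level, it is the sum \eqref{eq:intro}. On the geometric classes of Assumption \ref{ass:geo}, it has order $B^{-\kappa/(\kappa+1+\lambda)}$. With bounded kurtosis, a known $K$ and unknown orders $p>1/2$ and $\rho>0$, it becomes $(\log B/B)^{\kappa/(\kappa+1)}$.

For known orders, the results give a short recipe. The pilot should take a fixed fraction of the anticipated final sample sizes, extrapolation should begin at the level \eqref{eq:L}, and the pilot samples should be kept. Two rounds of sampling then achieve the same order of loss as the best sequential procedure.

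The scope of these statements is limited in three ways. First, the budget is an expected cost, and the lower bounds rely on exact unbiasedness. Second, a query returns one increment. Algorithms that observe several levels on one Brownian path, such as the coupled sum estimator, have more information and need a different benchmark. Third, the expansions in Assumption \ref{ass:geo} are hypotheses: we have not verified them for particular schemes, and we report no numerical experiments. The exact asymptotic constants, and adaptation to an unknown $K$ or $\lambda$, are not settled here.

\end{document}
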